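\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rs}{R_{\mathrm{scan}}}
\newcommand{\plog}{\operatorname{polylog} n}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of Memory in Finding the Source of a Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory is needed to find the source of a network cascade quickly. A cascade spreads deterministically on $\Z^d$ from a source that is uniform on a ball of $n$ vertices, and every vertex emits noisy signals from a finite alphabet. The risk is the mean squared error plus the expected number of affected vertices. The posterior-variance rule of Sridhar and Poor stops when order $(\log n)^{d/(d+1)}$ vertices are affected, but it stores a likelihood for every candidate. We find the optimal risk, with its exact leading constant, among procedures that carry $m\ge(\log n)^{d+4}$ bits from one round to the next. It has order $(\log n)^{d/(d+1)}+\log^+(n/m)$. The memory can be reduced from $n$ bits by a factor $\exp(o((\log n)^{d/(d+1)}))$ at no first-order cost, and no further. If the signals within a round must also be read one at a time in raster order, the optimal risk with $n^\beta$ bits, $0<\beta\le1$, has order $(\log n)^{d/(\lfloor\beta d\rfloor+1)}$. We find its constant whenever $\beta d$ is not an integer.
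\end{abstract}

\section{Introduction}

An epidemic or a malware outbreak is easiest to contain while it is small, which is also when it is hardest to tell from noise. A monitor can compensate by pooling weak evidence over time. Sridhar and Poor \cite{SP} showed how effective this is on the $d$-dimensional lattice. With $n$ candidate sources, the Bayes-optimal rule stops after order $(\log n)^{1/(d+1)}$ rounds, when order $(\log n)^{d/(d+1)}$ vertices are affected. So does a computationally efficient rule that thresholds the posterior variance. Both rules maintain the whole posterior, although the cascade touches only polylogarithmically many vertices. It is natural to hope that a much shorter summary of the past would serve.

In this paper we determine how far the efficient rule can be compressed, for signals with a finite alphabet and memory budgets of at least $(\log n)^{d+4}$ bits. The answer is that it can be compressed very little. With $n^{1-\epsilon}$ bits, every procedure has risk at least of order $\log n$, however much it computes. We obtain the first-order tradeoff between memory and risk throughout this range of budgets. We then consider a monitor that reads the lattice row by row. Its risk descends a staircase as memory grows, with exponents $d,\frac d2,\dots,\frac dd,\frac d{d+1}$ of $\log n$. The exponent in \cite{SP} is the last step.

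\subsection{A model of cascades observed with limited memory}

We use the cascade model of \cite{SP}. Fix $d\ge1$ and let $\cN_v(t)=\{p\in\Z^d:\norm{p-v}_1\le t\}$. The source $v_0$ is uniform on $V_n=\cN_0(k)$, where $n=|V_n|\asymp k^d$. In round $t=0,1,\dots$, each vertex $p$ emits a signal $y_p(t)$. Given $v_0$ the signals are independent, with law $Q_1$ if $p\in\cN_{v_0}(t)$ and law $Q_0$ otherwise. We assume that $Q_0\ne Q_1$ are fixed distributions with full support on a finite alphabet $\cY$, as for imperfect diagnostic tests. We write $\p_v=\p(\cdot\mid v_0=v)$.

We consider two kinds of procedure, each with a state of $m$ bits.
\begin{itemize}
\item A \emph{snapshot procedure} sees its previous state and all the signals of the current round. It then either stops with an estimate $\hat v\in\mathbb R^d$ or chooses a new state.
\item A \emph{scan procedure} receives the signals of the box $\Lambda=\{-2k,\dots,2k\}^d$ one at a time in each round. They arrive in raster order: the first coordinate varies fastest and the last slowest. The state is updated after every signal. At the end of a round the procedure may stop, with an estimate determined by its state.
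\end{itemize}
The update rules are arbitrary. They may depend on $n$, on the current round and position, and on a random seed, none of which is charged to memory. The box $\Lambda$ contains the cascade until round $k$, far longer than we shall need.

\subsection{Formulation as a constrained optimization problem}

Let $w_j(t)$ be the number of points in the $\ell_1$ ball of radius $t$ in $\Z^j$, so that
\[
w_j(t)=c_jt^j+O((t+1)^{j-1}),\qquad c_j=2^j/j!.
\]
As in \cite{SP}, a procedure that stops in round $T$ has risk
\begin{equation}\label{eq:risk}
\E\left[\norm{\hat v-v_0}_2^2+w_d(T)\right].
\end{equation}
Let $R(n,m)$ and $\Rs(n,m)$ be the infima of \eqref{eq:risk} over snapshot and scan procedures. Then $\Rs(n,m)\ge R(n,m)\ge R(n,\infty)$, and the last quantity is the unconstrained Bayes risk. Throughout, $n\to\infty$ and $m=m(n)$ satisfies
\begin{equation}\label{eq:m}
(\log n)^{d+4}\le m\le\infty.
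\end{equation}
Logarithms are natural, $\log^+=\max\{\log,0\}$, and $D(\cdot\|\cdot)$ is Kullback--Leibler divergence. We set
\[
D=D(Q_1\|Q_0),\qquad \lambda=(\log n)^{\frac1{d+1}},\qquad \kappa_j=\log^+\frac{n^{j/d}}m,\qquad \kappa=\kappa_d=\log^+\frac nm.
\]
Constants may depend on $d,Q_0,Q_1$ and on parameters held fixed as $n\to\infty$.

\subsection{Related work}

Source estimation from a noiseless snapshot goes back to Shah and Zaman \cite{SZ}. The sequential problem with noisy signals was developed in \cite{SP19,SP,SP23}, and extended to random cascades in \cite{SRP}. On lattices, \cite{SP,SP23} determine the optimal stopping time up to constant factors. These works place no constraint on memory, and we know of no earlier memory lower bound for this model. For the related problem of detecting an anomalous cluster \cite{ACD}, Agarwal et al.\ \cite{AMPVZ} proved space lower bounds for approximating scan statistics on worst-case inputs.

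The closest lower bounds are Shamir's, for finding one biased coordinate among many \cite{Shamir}. See also the distributed data processing inequality of Braverman et al.\ \cite{BGMNW} and the recent framework of Garg et al.\ \cite{GHPS} for planted structures. We borrow Shamir's view of a small-memory algorithm as a sequence of short messages, each nearly uninformative about a typical candidate. The bounds in \cite{Shamir,BGMNW} are designed for batches of data with small or bounded likelihood ratios. Here a single round has a log-likelihood ratio of order $\log(n/m)$, and we need the exact point at which it becomes usable.

Squared loss adds a second difficulty, because errors of probability $n^{-2/d}$ affect the risk. We handle it with a change of measure of sphere-packing type \cite{CK} and a soft-covering bound \cite{HV}. Our tracking procedure stops only when its best candidate has no distant rival, an idea from Forney's erasure decoding \cite{Forney}.

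\section{Deriving the optimal tradeoff}

For $h,r\ge0$, define
\[
g(h,r)=\min\{hD(P\|Q_1):\ hD(P\|Q_0)\le r\},
\]
where $P$ ranges over distributions on $\cY$. This is the large-deviation cost for $h$ signals from $Q_1$ to show at most $r$ units of evidence against $Q_0$. For $\tau,x,b\ge0$, put $\zeta(x)=(x/(c_dD))^{1/d}$ and
\begin{align}
I(\tau;x)&=\frac{c_dD}{d+1}\left(\tau^{d+1}-\zeta(x)^{d+1}\right)^+,\nonumber\\
J(\tau;x,b)&=\min_{0\le\sigma\le\tau}\left\{\int_0^\sigma g(c_dz^d,x)\,dz+g\left(\int_\sigma^\tau c_dz^d\,dz,\ b\right)\right\}.\label{eq:J}
\end{align}
Let $\tau(x)$ be the solution of
\begin{equation}\label{eq:tau}
I(\tau;x)+J(\tau;x,1)=1+\frac2d.
\end{equation}
Lemma \ref{lem:IJ} in the appendix shows that $\tau(x)$ exists, is unique, and is strictly increasing in $x$.

\begin{theorem}\label{thm:snap}
Assume \eqref{eq:m}, and suppose that $\kappa/\lambda^d\to x\in[0,\infty]$.
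\begin{enumerate}
\item[(i)] If $x<\infty$, then $R(n,m)\sim c_d\,\tau(x)^d\,(\log n)^{d/(d+1)}$.
\item[(ii)] If $x=\infty$, then $R(n,m)\sim D^{-1}\log(n/m)$.
\end{enumerate}
\end{theorem}

The formula can be read as follows. The monitor has room for about a fraction $e^{-\kappa}$ of the candidates. The source stands out enough to earn a place only once $Dw_d(s)>\kappa$, that is, after round $\zeta(x)\lambda$. The evidence it supplies from then until round $\tau\lambda$ is $I\log n$. A gross error requires a false candidate to display this much evidence, which has probability about $n\cdot n^{-I}$. It also requires the true source to escape notice, which has probability about $n^{-J}$. The source escapes by staying off the list until round $\sigma\lambda$ and afterwards looking no better than the best false candidate. A gross error costs order $n^{2/d}$, and the balance of these terms is \eqref{eq:tau}.

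Taking $m=\infty$ gives the leading constant of the Bayes risk in \cite{SP}. Passing to subsequences on which $\kappa/\lambda^d$ converges gives the following.

\begin{corollary}\label{cor}
Under \eqref{eq:m}, $R(n,m)\asymp(\log n)^{d/(d+1)}+\log^+(n/m)$. Moreover,
\begin{align*}
R(n,m)\sim R(n,\infty)&\iff \log^+(n/m)=o\big((\log n)^{d/(d+1)}\big),\\
R(n,m)\asymp R(n,\infty)&\iff \log^+(n/m)=O\big((\log n)^{d/(d+1)}\big).
\end{align*}
\end{corollary}

Our lower bounds rest on one lemma. Let $\omega,Y_1,\dots,Y_\nu$ be independent under a measure $\p_\emptyset$, where each \emph{batch} $Y_i$ is a finite array of independent $Q_0$ signals. Let
\[
W_i=\phi_i(\omega,W_1,\dots,W_{i-1},Y_i)
\]
be messages taking at most $2^\mu$ values each, with $\mu\ge1$, and let $\Pi=(\omega,W_1,\dots,W_\nu)$. For each $u$ in a finite set $U$, let $\p^u$ be obtained from $\p_\emptyset$ by changing the laws of the signals in a subset $C_{u,i}$ of each batch $i$, preserving independence. Let $L_{u,i}$ be the log-likelihood ratio of $Y_i$ under $\p^u$ against $\p_\emptyset$. We write $\avg$ for a uniform average and $\TV_X$ for the total variation distance between two laws of $X$.

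\begin{lemma}\label{lem:forget}
Suppose that $U$ splits into $q$ classes such that, within a class and for each $i$, the sets $C_{u,i}$ are disjoint. Suppose that $\p^u(L_{u,i}>a)\le\eta$ for all $u$ and $i$. Then
\begin{equation}\label{eq:forget}
\avg_{u\in U}\TV_\Pi(\p^u,\p_\emptyset)\le\nu\left(\eta+\sqrt{q\mu e^a/|U|}\right).
\end{equation}
For a single batch observed in full,
\begin{equation}\label{eq:cover}
\TV_{Y_1}\Big(\avg_{u\in U}\p^u,\ \p_\emptyset\Big)\le\eta+\sqrt{qe^a/|U|}.
\end{equation}
\end{lemma}

In words, evidence that falls well short of $\log(|U|/\mu)$ in every batch is forgotten, even if its total over all batches would identify $u$. The threshold depends on the typical value of the log-likelihood ratio and not on its maximum. This is what makes our constants exact.

\begin{lemma}\label{lem:lower}
Suppose that $\kappa/\lambda^d\to x<\infty$ and $0<\tau<\tau(x)$. For any sequence of snapshot procedures with $m$ bits and risk $O((\log n)^d)$, we have $\p(T\le\tau\lambda)\to0$.
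\end{lemma}

The proof plants a faint second cascade at a distant vertex $u$. By Lemma \ref{lem:forget} the procedure does not notice it, so it still stops early and names the first source. A change of measure then shows that the same answer is given too often when $u$ is the only source.

\begin{lemma}\label{lem:upper}
Suppose that $\kappa/\lambda^d\to x<\infty$ and $\tau>\tau(x)$. Then $R(n,m)\le(1+o(1))c_d\tau^d\lambda^d$.
\end{lemma}

The procedure here admits a vertex to a list when its ball looks unusual in a single round, and tracks it from then on. All the lemmas are proved in the appendices.

\begin{proof}[Proof of Theorem \ref{thm:snap}(i)]
By Lemma \ref{lem:upper}, nearly optimal procedures have risk $O(\lambda^d)$. By Lemma \ref{lem:lower}, their risk is at least $(1-o(1))w_d(\lfloor\tau\lambda\rfloor)$ for every $\tau<\tau(x)$. Let $\tau\to\tau(x)$ in both lemmas.
\end{proof}

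Part (ii) is proved in the next section.

\section{Performance analysis for raster scans}

A scan procedure must forget within a round as well as between rounds. The next theorem gives the cost of this.

\begin{theorem}\label{thm:scan}
Under \eqref{eq:m},
\begin{equation}\label{eq:order}
\Rs(n,m)\asymp(\log n)^{\frac d{d+1}}+\max_{1\le j\le d}\left(\log^+\frac{n^{j/d}}m\right)^{d/j}.
\end{equation}
Suppose in addition that $\log m/\log n\to\beta$, where $\frac{j-1}d<\beta<\frac jd$ for some $j\in\{1,\dots,d\}$, or $\beta=0$ and $j=1$. Then
\begin{equation}\label{eq:sharp}
\Rs(n,m)\sim c_d\left(\frac{(j/d-\beta)\log n}{c_jD}\right)^{d/j}.
\end{equation}
\end{theorem}

For $m=\lceil n^\beta\rceil$ with $0<\beta\le1$, the order in \eqref{eq:order} is $(\log n)^{d/(\lfloor\beta d\rfloor+1)}$. In the plane this is $(\log n)^2$ for $\beta<1/2$, then $\log n$ for $1/2\le\beta<1$, and $(\log n)^{2/3}$ for $\beta=1$.

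To explain the steps, call a subset of $\Lambda$ obtained by fixing the last $d-j$ coordinates a \emph{$j$-slice}. The $d$-slice is $\Lambda$ itself. Each slice is read without interruption. If the monitor cannot remember a whole $j$-slice, it must notice the source from a single $j$-dimensional cross-section of the cascade. The following two lemmas show that this is both necessary and, when there is room to buffer the cross-section, sufficient.

\begin{lemma}\label{lem:slicelower}
Fix $1\le j\le d$ and suppose that $\kappa_j\ge\lambda$. Then
\[
\Rs(n,m)\ge(1-o(1))\,c_d\left(\frac{\kappa_j}{c_jD}\right)^{d/j}.
\]
For $j=d$, the bound also holds for $R(n,m)$.
\end{lemma}

\begin{lemma}\label{lem:sliceupper}
Fix $1\le j\le d$ and $0<\epsilon\le1/4$. There is a constant $C_0\ge1$ such that, if the integer $t=O(\log n)$ satisfies
\[
(1-2\epsilon)Dw_j(t)\ge\kappa_j,\qquad t^{j+1}\ge C_0\log n,
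\]
and if $m\ge k^{j-1}(\log n)^2$, then $\Rs(n,m)\le(1+o(1))c_d((1+\epsilon)t)^d$. For $j=d$, the bound holds for $R(n,m)$ without the condition $m\ge k^{j-1}(\log n)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:snap}(ii) and \eqref{eq:sharp}]
For Theorem \ref{thm:snap}(ii) take $j=d$. In both cases Lemma \ref{lem:slicelower} gives the lower bound. Let $t$ be the least integer with $(1-2\epsilon)Dw_j(t)\ge\kappa_j$. Then $t^{j+1}/\log n\to\infty$. In the setting of \eqref{eq:sharp} we also have $m\ge k^{j-1}(\log n)^2$ for large $n$. Apply Lemma \ref{lem:sliceupper} and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:order}]
We have $\Rs(n,m)\ge R(n,\infty)\asymp\lambda^d$, and Lemma \ref{lem:slicelower} applies to every $j$ with $\kappa_j^{1/j}\ge\lambda$. This proves the lower bound.

For the upper bound, let $j\le d$ be largest such that $m\ge k^{j-1}(\log n)^2$. Take $\epsilon=1/4$ and
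\[
t=\Big\lceil C\big(\lambda+\max_i\kappa_i^{1/i}\big)\Big\rceil=O(\log n)
\]
with $C$ large. The first condition of Lemma \ref{lem:sliceupper} holds. If $j=d$, the second follows from $t\ge C\lambda$. If $j<d$, maximality of $j$ gives $\kappa_{j+1}\ge(1/d-o(1))\log n$, and the second condition follows from $t^{j+1}\ge C^{j+1}\kappa_{j+1}$.
\end{proof}

\section{Conclusion}

On lattices with finite-alphabet signals, we have found the first-order Bayes risk of source estimation for every budget of at least $(\log n)^{d+4}$ bits between rounds. The rate in \cite{SP} requires $n^{1-o(1)}$ bits, so storing the posterior is nearly as economical as any method with that rate. For raster scans we found the order of the risk for every such budget, and its constant between the steps. We have not determined the constants at the steps, where $m=n^{j/d+o(1)}$. Random cascades and other graphs also remain to be studied.

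\begin{thebibliography}{99}
\bibitem{SP} A. Sridhar and H. V. Poor, ``Bayes-optimal methods for finding the source of a cascade,'' ICASSP, 2021. arXiv:2001.11942.
\bibitem{SZ} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{SP19} A. Sridhar and H. V. Poor, ``Sequential estimation of network cascades,'' arXiv:1912.03800.
\bibitem{SP23} A. Sridhar and H. V. Poor, ``Quickest inference of network cascades with noisy information,'' arXiv:2110.08115.
\bibitem{SRP} A. Sridhar, T. Routtenberg and H. V. Poor, ``Quickest inference of susceptible-infected cascades in sparse networks,'' arXiv:2302.05418.
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es and A. Durand, ``Detection of an anomalous cluster in a network,'' \emph{Ann. Statist.}, 2011.
\bibitem{AMPVZ} D. Agarwal, A. McGregor, J. M. Phillips, S. Venkatasubramanian and Z. Zhu, ``Spatial scan statistics: Approximations and performance study,'' KDD, 2006.
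\bibitem{Shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' NIPS, 2014. arXiv:1311.3494.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' STOC, 2016. arXiv:1506.07216.
\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{Forney} G. D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, 1968.
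\end{thebibliography}

\appendix

\section{Useful estimates}

Write $\ell=\log(Q_1/Q_0)$ and $\rho=\sum_y\sqrt{Q_0(y)Q_1(y)}<1$. The letter $c$ denotes a positive constant that may change from line to line. We use three standard facts.

\begin{itemize}
\item[(F1)] Consider a sum of at most $N$ independent terms $\log(P(Y)/Q_i(Y))$ with $Y\sim P$, where $P$ and $i\in\{0,1\}$ may vary with the term. It exceeds its mean by $\delta N$ with probability at most $e^{-c(\delta)N}$. This is Bernstein's inequality: the terms are uniformly bounded above, with nonnegative means and uniformly bounded variances.

\item[(F2)] If $\hat P$ is the empirical distribution of $N$ samples, the method of types \cite{CK} gives
\begin{align*}
Q_0^{\otimes N}\big(ND(\hat P\|Q_0)>r\big)&\le(N+1)^{|\cY|}e^{-r},\\
Q_1^{\otimes N}\big(ND(\hat P\|Q_0)\le r\big)&\le(N+1)^{|\cY|}e^{-g(N,r)}.
\end{align*}

\item[(F3)] Suppose that two hypotheses assign laws $Q_0$ or $Q_1$ to independent signals and disagree on at least $N$ of them. The false one has likelihood at least that of the true one with probability at most $\rho^N$. This is Markov's inequality for the square root of the likelihood ratio.
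\end{itemize}

\begin{lemma}\label{lem:IJ}
The functions $g,I,J$ are jointly continuous. If $I(\tau;x)\le b$, then $J(\tau;x,b)=0$. For fixed $x$ and $b$, the sum $I+J$ vanishes for $\tau\le\zeta(x)$ and then increases strictly to infinity. The solution $\tau(x)$ of \eqref{eq:tau} is strictly increasing in $x$.
\end{lemma}

\begin{proof}
The function $g(1,\cdot)$ is bounded, convex and nonincreasing. It is continuous at $0$, because $D(P\|Q_0)\to0$ forces $P\to Q_0$. Also $g(h,r)=hg(1,r/h)$ for $h>0$, and $g(0,r)=0$. Hence $g$ is continuous, homogeneous of degree one, nondecreasing in $h$ and nonincreasing in $r$. It vanishes when $Dh\le r$. Continuity of $J$ follows, and that of $I$ is clear.

If $I\le b$, both terms in \eqref{eq:J} vanish at $\sigma=\min\{\zeta(x),\tau\}$. The function $J$ is nondecreasing in $\tau$: on decreasing $\tau$, replace the minimizer $\sigma$ by $\min\{\sigma,\tau\}$. It is also nonincreasing in $x$. Finally, where $I$ is positive, it is strictly increasing in $\tau$ and strictly decreasing in $x$. The remaining claims follow.
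\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
First consider one batch and a message $W$ that is a function of that batch alone. Drop the index $i$, and take expectations under $\p_\emptyset$. Put
\[
f_u=e^{L_u}\mathbf 1\{L_u\le a\},\qquad \xi_u=f_u-\E f_u.
\]
Then $\E f_u=1-\p^u(L_u>a)$, $|\xi_u|\le e^a$ and $\E\xi_u^2\le e^a$. For each value $z$ of $W$,
\[
\p^u(W=z)-\p_\emptyset(W=z)=\E[\xi_u\mathbf 1_{W=z}]+\p^u(W=z,\,L_u>a)-\p^u(L_u>a)\p_\emptyset(W=z).
\]
Hence $\TV_W(\p^u,\p_\emptyset)\le\eta+\frac12\sum_z|\E[\xi_u\mathbf 1_{W=z}]|$.

Fix a class $K$ of size $N$, and let $\varepsilon_{u,z}\in\{\pm1\}$ be the sign of $\E[\xi_u\mathbf 1_{W=z}]$. The variables $\xi_u$, $u\in K$, are independent. For $0<\theta\le e^{-a}$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives
\[
\E\exp\Big(\theta\sum_{u\in K}\varepsilon_{u,z}\xi_u\Big)\le\exp(\theta^2Ne^a).
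\]
There are at most $2^\mu$ values of $z$, so Jensen's inequality yields
\[
\sum_{u\in K}\sum_z|\E[\xi_u\mathbf 1_{W=z}]|=\E\sum_{u\in K}\varepsilon_{u,W}\xi_u\le\E\max_z\sum_{u\in K}\varepsilon_{u,z}\xi_u\le\frac\mu\theta+\theta Ne^a.
\]
If $N\ge\mu e^a$, we may take $\theta=\sqrt{\mu/(Ne^a)}$ and obtain
\[
\sum_{u\in K}\TV_W(\p^u,\p_\emptyset)\le N\eta+\sqrt{\mu Ne^a}.
\]
If $N<\mu e^a$, this holds trivially. Summing over classes and applying Cauchy--Schwarz proves \eqref{eq:forget} for one batch.

In general, let $H_i^u$ be the law of $\Pi$ when batches $1,\dots,i$ follow $\p_\emptyset$ and the others follow $\p^u$. Under $H_{i-1}^u$ and $H_i^u$, the history $(\omega,W_1,\dots,W_{i-1})$ has the same law, and this law does not depend on $u$. The conditional law of the messages after $W_i$, given the history and $W_i$, is also the same under both. So their distance is the expectation, over the history, of the distance between the two conditional laws of $W_i$. Apply the one-batch bound to each history and sum over $i$.

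For \eqref{eq:cover}, the distance equals $\frac12\E|\avg_ue^{L_u}-1|\le\eta+\frac12\E|\avg_u\xi_u|$. A class of size $N$ contributes at most $\sqrt{Ne^a}$ to the $L^2$ norm of $\sum_u\xi_u$. That norm is therefore at most $\sqrt{q|U|e^a}$.
\end{proof}

\paragraph{Conventions.} In the next two proofs the horizon $t$ is $O(\log n)$. The \emph{cone} of $u$ is the set of pairs $(p,s)$ with $s\le t$ and $p\in\cN_u(s)$. Distinct vertices that agree modulo $2t+1$ in every coordinate have disjoint cones, so we can always take $q=(2t+1)^d$. The seed and all signals outside $\Lambda$ are placed in $\omega$.

Let $\tilde v$ be a vertex of $V_n$ nearest to $\hat v$, so that $\norm{\tilde v-v_0}_2\le2\norm{\hat v-v_0}_2$. A message consists of the state, whether the procedure has stopped, and $\tilde v$ if it has. By \eqref{eq:m} we can take $\mu=2m$. Put $r_n=(\log n)^d$ and
\[
\cE_v=\{T\le t,\ \norm{\tilde v-v}_2\le r_n\}.
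\]
Each outcome lies in at most $(2r_n+1)^d=\plog$ of these events. If the risk is $O((\log n)^d)$, Markov's inequality gives
\begin{equation}\label{eq:events}
\p(T\le t)=\avg_{v\in V_n}\p_v(\cE_v)+o(1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:slicelower}]
The claimed bound is $O((\log n)^d)$, so we need only consider procedures with risk of at most that order. Fix $0<\epsilon<1/2$, and let $t$ be largest with $Dw_j(t)\le(1-2\epsilon)\kappa_j$.

There are $O(k^{d-j})$ $j$-slices. Those containing fewer than $n^{j/d}/\log n$ vertices of $V_n$ account for $o(n)$ vertices in total. Fix any other slice $S$, and put $U=S\cap V_n$. For each round $s\le t$ and each slice within distance $t$ of $S$, let the signals of that slice in that round form a batch. Order these $\nu=\plog$ batches as they are read, and put all other signals in $\omega$. For every source in $U$, those other signals have law $Q_0$. The state after a batch is a function of $\omega$, the previous message and the batch. The events $\cE_v$ are determined by $\Pi$. When $j=d$ the batches are whole rounds, so this also covers snapshot procedures.

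Take $\p^u=\p_u$ and $a=(1-\epsilon)\kappa_j$. A cone meets each batch in at most $w_j(t)$ signals, so (F1) allows $\eta=e^{-c\kappa_j}$. Also
\[
q\mu e^a/|U|\le e^{-\epsilon\kappa_j}\plog.
\]
Since $\kappa_j\ge\lambda$, the right side of \eqref{eq:forget} tends to zero, uniformly in $S$. Therefore
\[
\avg_{v\in U}\p_v(\cE_v)\le\avg_{v\in U}\p_\emptyset(\cE_v)+o(1)\le\frac{\plog}{|U|}+o(1)=o(1).
\]
By \eqref{eq:events}, $\p(T\le t)\to0$, so the risk is at least $(1-o(1))w_d(t)$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $t=\lfloor\tau\lambda\rfloor$. By Lemma \ref{lem:IJ}, we can choose $b\in(0,1)$, $\gamma$ and $x'\ge0$ such that
\[
I+J<\gamma<1+\tfrac2d,\qquad\text{where } I=I(\tau;x'),\quad J=J(\tau;x',b).
\]
Here we take $x'<x$ if $x>0$, and $x'=0$ if $x=0$. Call a round $s\le t$ \emph{early} if $s<\zeta(x')\lambda$.

Let $\sigma$ attain the minimum defining $J$. For $s<\sigma\lambda$, let $P_s$ attain $g(c_d(s/\lambda)^d,x')$. If $x'=0$ we take these $P_s$ equal to $Q_0$. For $\sigma\lambda\le s\le t$, let $P_s$ be one fixed distribution attaining $g(\int_\sigma^\tau c_dz^d\,dz,b)$. All divergences from $Q_0$ and $Q_1$ are bounded, and $w_d(s)=c_ds^d+O(\lambda^{d-1})$ for $s\le t$. Hence, uniformly in $s$ and using Riemann sums,
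\begin{align}
Dw_d(s)&\le(x'+o(1))\lambda^d\quad\text{for early }s,\label{eq:b1}\\
w_d(s)D(P_s\|Q_0)&\le(x'+o(1))\lambda^d\quad\text{for }s<\sigma\lambda,\label{eq:b2}\\
\sum_{\sigma\lambda\le s\le t}w_d(s)D(P_s\|Q_0)&\le(b+o(1))\log n,\label{eq:b3}\\
\sum_{s\le t\text{ not early}}Dw_d(s)+\sum_{s\le t}w_d(s)D(P_s\|Q_1)&=(I+J+o(1))\log n.\label{eq:b4}
\end{align}

We define two auxiliary laws for the signals up to round $t$, with all signals independent. Under $\p'_v$, the signals in the cone of $v$ have law $Q_1$ except in early rounds, and all other signals have law $Q_0$. Next let
\[
U_v=\{u\in V_n:\norm{u-v}_1>k/2\},
\]
which has at least $n/3$ elements for large $n$. For $u\in U_v$, the cones of $u$ and $v$ are disjoint. Obtain $\p'_{v,u}$ from $\p'_v$ by giving the signals on $\cN_u(s)$ the law $P_s$ in each round $s\le t$. We call this second cascade the decoy.

\emph{Step 1: the early rounds are forgotten.} We claim that
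\begin{equation}\label{eq:s1}
\avg_{v\in V_n}|\p_v(\cE_v)-\p'_v(\cE_v)|\to0.
\end{equation}
If $x=0$ there are no early rounds. Otherwise fix $x''\in(x',x)$, and apply \eqref{eq:forget} with the early rounds as batches, $U=V_n$ and $a=x''\lambda^d$. By \eqref{eq:b1} and (F1) we can take $\eta=e^{-c\lambda^d}$, and $\mu e^a/n=2e^{a-\kappa}\le e^{-c\lambda^d}$. Thus the laws of $\Pi$ under $\p_v$ and $\p'_v$ are within $o(1)$ on average over $v$. The signals in $\Lambda$ in later rounds are independent of $\Pi$ and have the same law under both measures. Together with $\Pi$ they determine $\cE_v$. This proves \eqref{eq:s1}.

\emph{Step 2: the decoy goes unnoticed.} We claim that, uniformly in $v$,
\begin{equation}\label{eq:s2}
\avg_{u\in U_v}\p'_{v,u}(\cE_v)=\p'_v(\cE_v)+o(1).
\end{equation}
Fix $v$ and add the signals in its cone to $\omega$. Let $\p''_{v,u}$ be $\p'_{v,u}$ with the decoy removed from rounds $s<\sigma\lambda$. If $x=0$ these two measures coincide. Otherwise repeat Step 1 with the rounds $s<\sigma\lambda$ as batches, with $U=U_v$, and with \eqref{eq:b2} in place of \eqref{eq:b1}. This gives
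\[
\avg_{u\in U_v}|\p'_{v,u}(\cE_v)-\p''_{v,u}(\cE_v)|\to0.
\]
Now regard the rounds $\sigma\lambda\le s\le t$ as one batch, and apply \eqref{eq:cover} with $a=\frac{1+b}2\log n$. A cone has $O(\log n)$ signals, so \eqref{eq:b3} and (F1) give $\eta=o(1)$. Also $qe^a/|U_v|\to0$. All signals outside this batch are independent of it and have the same law under $\p''_{v,u}$ and $\p'_v$. Hence $\avg_u\p''_{v,u}$ is within $o(1)$ of $\p'_v$ in total variation, and \eqref{eq:s2} follows.

\emph{Step 3: the decoy becomes the source.} Under $\p'_{v,u}$, the variable $\log(d\p'_{v,u}/d\p_u)$ is a sum of $O(\log n)$ independent terms as in (F1). Its mean is given by \eqref{eq:b4}. It therefore exceeds $\gamma\log n$ with probability $o(1)$, uniformly in $u$ and $v$. So
\begin{equation}\label{eq:s3}
\p_u(\cE_v)\ge n^{-\gamma}\left(\p'_{v,u}(\cE_v)-o(1)\right).
\end{equation}
If $u\in U_v$, then $\norm{\tilde v-u}_2\ge ck$ on $\cE_v$. Using the bounded overlap of these events, and then \eqref{eq:events} and \eqref{eq:s1}--\eqref{eq:s3}, we obtain
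\begin{align*}
\E\norm{\tilde v-v_0}_2^2&\ge\frac{ck^2}{(2r_n+1)^d}\cdot\frac1n\sum_{v\in V_n}\sum_{u\in U_v}\p_u(\cE_v)\\
&\ge\frac{ck^2}{(2r_n+1)^d}\sum_{v\in V_n}\avg_{u\in U_v}\p_u(\cE_v)\ \ge\ \frac{c\,n^{1+2/d-\gamma}}{(2r_n+1)^d}\left(\p(T\le t)-o(1)\right).
\end{align*}
The left side is polylogarithmic and $\gamma<1+2/d$, so $\p(T\le t)\to0$.
\end{proof}

\section{Proofs of the upper bounds}

We may assume that $m\le n$, since every $\kappa_j$ already vanishes at $m=n$. Sums of $\ell$ and empirical distributions are stored exactly, as symbol counts. For polylogarithmically many signals this takes $O(\log\log n)$ bits. The first lemma reduces both constructions to rough localization.

\begin{lemma}\label{lem:finish}
Let $t\to\infty$ with $t=O(\log n)$. Suppose that a snapshot or scan procedure with $m$ bits, by the end of round $t$, either gives up or nominates a vertex $v\in V_n$. Suppose that
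\[
\p(\text{it gives up})=O(e^{-c\lambda}),\qquad \p(\text{it nominates $v$ with }\norm{v-v_0}_1>4t)=o(n^{-2/d}).
\]
Then it can be completed to a procedure of the same kind with risk at most $(1+o(1))w_d(t)$.
\end{lemma}

\begin{proof}
After a nomination, retain only $v$ and observe $t_1=\lceil\sqrt t\rceil$ more rounds. Output the candidate in $V_n\cap\cN_v(4t)$ with the largest likelihood for these rounds. Keeping symbol counts for each candidate takes $O((\log n)^d\log\log n)\le m$ bits and works in any reading order. Distinct candidates disagree on at least one signal per round. By (F3), the contribution to the mean squared error is at most
\[
(8t)^2w_d(4t)\rho^{t_1}+4k^2\,o(n^{-2/d})=o(1).
\]
The number of affected vertices is $w_d(t+t_1)\sim w_d(t)$.

After giving up, wait until round $s=\lceil(\log n)^2\rceil$. For each $u\in V_n$, sum $\ell$ over the segment $\{u+ie_1:|i|\le s\}$, where $e_1,\dots,e_d$ is the standard basis. This needs a buffer of $O(s)$ bits. Output the first $u$ with a positive sum, or the origin if there is none. By (F3), the output is within distance $2s$ of $v_0$, except with conditional probability at most $n\rho^{2s}$. The conditional risk is therefore polylogarithmic, and this branch contributes $o(1)$.
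\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sliceupper}]
Let $B_u(s)$ be the intersection of $\cN_u(s)$ with the $j$-slice containing $u$. In round $t$, \emph{flag} $u\in V_n$ if
\[
\sum_{p\in B_u(t)}\ell(y_p(t))\ge(1-\epsilon)Dw_j(t).
\]
Retain the first $N_0=\lfloor m/(\log n)^3\rfloor$ flagged vertices of each slice. Each retained vertex $u$ is tested on a further set of signals:
\begin{itemize}
\item if $j<d$, the signals of round $t$ on $B_{u+ie_{j+1}}(\lfloor t/2\rfloor)$, for $1\le i\le\lfloor\epsilon t\rfloor$;
\item if $j=d$, the signals on $\cN_u(t)$ in rounds $t+1,\dots,t+\lfloor\epsilon t\rfloor$.
\end{itemize}
In either case the test set is read during the next $\lfloor\epsilon t\rfloor$ slices. It has at least $c\epsilon t^{j+1}$ signals, all of law $Q_1$ if $u=v_0$. A vertex passes if the sum of $\ell$ over its test set is positive. Nominate the first retained vertex that passes, and give up if none does.

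\emph{Memory.} The flags can be computed from a buffer of the last $(2t+1)(4k+1)^{j-1}$ signals, which takes $o(m)$ bits. A snapshot procedure with $j=d$ needs no buffer. At most $(\epsilon t+1)N_0$ vertices are awaiting their tests at any time. Each takes $O(\log n)$ bits, for a total of $o(m)$.

\emph{Correctness.} Since $t^{j+1}\ge\log n$, we have $t^j\ge\lambda$. By Hoeffding's inequality, the source is flagged except with probability $e^{-ct^j}$. A vertex at distance more than $2t$ from the source is flagged with probability at most $e^{-(1-\epsilon)Dw_j(t)}$, by Markov's inequality for its likelihood ratio. The expected number of such flags in the slice of the source is thus at most
\[
O(n^{j/d})e^{-(1-\epsilon)Dw_j(t)}\le O(m)e^{-\epsilon Dw_j(t)}.
\]
By \eqref{eq:m}, there are at most $w_d(2t)\le N_0/2$ nearer vertices. So this slice has more than $N_0$ flags with probability at most $e^{-ct^j}\plog$.

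Put $t'=t+\lfloor\epsilon t\rfloor$, and choose $C_0$ so that $\rho^{c\epsilon t^{j+1}}\le n^{-4}$. By (F3), the source fails its test with probability at most $n^{-4}$. Some vertex at distance more than $2t'$ from it passes with probability at most $n^{-3}$. Lemma \ref{lem:finish}, applied at round $t'$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $t=\lfloor\tau\lambda\rfloor$. By Lemma \ref{lem:IJ}, choose $x'>x$ and $b\in(1,1+2/d)$ such that $I+J>1+2/d$, where $I=I(\tau;x')$ and $J=J(\tau;x',b)$. Then $I>b$, since otherwise $J$ would vanish. Choose $A\in(b,I)$ with $A+J>1+2/d$.

For $u\in V_n$, let $\sigma_u$ be the first round $s<t$ in which the empirical distribution $\hat P$ of that round's signals on $\cN_u(s)$ satisfies
\[
w_d(s)D(\hat P\|Q_0)>x'\lambda^d.
\]
We then say that $u$ is \emph{admitted}. If there is no such round, set $\sigma_u=t$. Define the score $G_u=ND(\hat P\|Q_0)$, where now $\hat P$ is the empirical distribution of the $N$ signals on $\cN_u(s)$ in rounds $\sigma_u<s\le t$. If $N=0$, set $G_u=0$. The score depends only on the cone of $u$.

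The procedure stores the name and symbol counts of each admitted vertex. It gives up if more than $m/(\log n)^2$ are admitted, so it uses $o(m)$ bits. In round $t$ it nominates any vertex $v$ such that
\[
G_v>A\log n,\qquad\text{and}\qquad G_u\le b\log n\ \text{ whenever }\norm{u-v}_1>4t.
\]
It gives up if there is no such vertex. We check the two hypotheses of Lemma \ref{lem:finish}.

\emph{Giving up is rare.} Call $u$ \emph{far} if $\norm{u-v_0}_1>2t$. Its cone then contains only $Q_0$ signals. By (F2), the expected number of far vertices admitted is at most
\[
ne^{-x'\lambda^d}\plog\le me^{-c\lambda^d}.
\]
There are only $O(\log n)$ other vertices. So the list overflows with probability $O(e^{-c\lambda^d})$.

Conditioning on $\sigma_u$ leaves the later signals unchanged in law. Hence (F2) gives, for far $u$ and fixed $\alpha>0$,
\begin{equation}\label{eq:far}
\p(G_u>\alpha\log n\mid v_0)\le n^{-\alpha+o(1)}.
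\end{equation}
In particular, except with probability $n^{1-b+o(1)}$, no far vertex has a score above $b\log n$.

Now choose $\delta>0$ so small that $D\int_{\zeta(x')+\delta}^\tau c_dz^d\,dz>A$, and put $s_1=\lceil(\zeta(x')+\delta)\lambda\rceil$. Then $Dw_d(s_1)\ge(x'+c)\lambda^d$. By Hoeffding's inequality for the empirical distribution, $\sigma_{v_0}\le s_1$ except with probability $O(e^{-c\lambda^d})$. Given such a value of $\sigma_{v_0}$, the score of the source is computed from $N$ independent $Q_1$ signals with $ND\ge(A+c)\log n$. It therefore exceeds $A\log n$, except with probability $O(n^{-c})$. Outside all these exceptional events, $v_0$ qualifies for nomination.

\emph{Distant nominations are rare.} If $v$ is nominated and $\norm{v-v_0}_1>4t$, then $G_v>A\log n$ and $G_{v_0}\le b\log n$. Given $v_0$, these two events depend on disjoint cones and are independent. For $0\le i\le t$, applying (F2) to each round before $i$ and to the rounds after $i$ gives
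\[
\p(\sigma_{v_0}=i,\ G_{v_0}\le b\log n\mid v_0)\le e^{O(\lambda\log\lambda)}\exp\left(-\sum_{s<i}g(w_d(s),x'\lambda^d)-g\Big(\sum_{i<s\le t}w_d(s),\,b\log n\Big)\right).
\]
The prefactor is $n^{o(1)}$. The function $g$ is homogeneous and uniformly continuous on compact sets. So the sum of the $g$ terms, divided by $\log n$, differs by $o(1)$ from the expression in braces in \eqref{eq:J} with $x'$ in place of $x$ and $\sigma=i/\lambda$. This holds uniformly in $i$. Summing over $i$ yields
\[
\p(G_{v_0}\le b\log n\mid v_0)\le n^{-J+o(1)}.
\]
By \eqref{eq:far} and a union bound over $v$, a distant nomination has probability at most $n^{1-A-J+o(1)}=o(n^{-2/d})$. Lemma \ref{lem:finish} now gives risk at most $(1+o(1))w_d(t)\sim c_d\tau^d\lambda^d$.
\end{proof}

\end{document}
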